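# Learning Extended Finite State Machines of Finite Height from Unconstrained Tree Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $SL^*$ algorithm of Cassel, Howar, Jonsson, and Steffen learns a register automaton with $t$ transitions and $r$ registers from $O(tr)$ equivalence queries and $O(t^2r+trm)$ tree queries, where $m$ bounds the length of counterexamples. Its tree oracle must meet three coherence conditions, and its registers can only copy values. We give a learner that only needs the trees to be correct and that allows computed assignments over any data domain. It applies whenever two chain lengths of the target, its *access height* $a$ and its *separation height* $s$, are finite. For $|\Sigma|\ge2$ actions and any $k\ge1$, it makes at most $1+(a-1)/k$ equivalence queries, $2|\Sigma|^kas$ tree queries, and $O(s\log(m+a+s+k))$ single tests. For $a\ge4k^2$ and $s\ge2a$, every deterministic learner with so few equivalence queries needs $|\Sigma|^kas/(16k)$ queries in the worst case. As one consequence, for fixed $\Sigma$ and $r$, deterministic register automata with $n$ locations over equality or dense order are learnable with $O(n/\log n)$ equivalence queries and polynomially many tree queries.

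## 1 Introduction

Testing and verification tools need models that say which interactions a component permits and how the data in these interactions are related. Extended finite state machines (EFSMs) express both, and active learning aims to construct them from queries. The hardest queries to realize are equivalence queries, since each asks for a search through all behaviors of the component.

Cassel et al. [6] introduced *tree queries*, which reveal how a component treats all data values along a given sequence of actions. Their Theorem 2 states that $SL^*$ infers a register automaton with $O(tr)$ equivalence queries and $O(t^2r+trm)$ tree queries. It assumes that the returned trees satisfy two monotonicity conditions and a subtree condition, and that they induce an equivalence of finite index. Registers hold earlier inputs only, so an update such as $x:=x+p$ is out of reach.

In this paper, we remove the conditions on the trees and the restriction on assignments. In their place we assume that the target has finite heights $a$ and $s$, which are properties of the language alone. We prove the following.

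- With lookahead $k$, at most $1+(a-1)/k$ equivalence queries and $2|\Sigma|^kas$ tree queries suffice, together with a few single tests (Theorem 2). The number of transitions plays no role. For deterministic learners, $a\ge4k^2$, and $s\ge2a$, the second bound is within a factor $32k$ of a lower bound on the total number of queries (Theorem 3).
- Deterministic register automata over equality or dense order have finite heights. For fixed $\Sigma$ and $r$, the number of equivalence queries becomes sublinear in the number of locations (Corollary 1). The bounds in [6, 9, 11] are at least linear.
- The same holds over every theory if the target is a deterministic register automaton that does not duplicate registers and the trees are its unfoldings (Corollary 2).

Finite height does not cover every language that $SL^*$ can learn. Sec. 6 describes the difference.

**Illustrating example.** An account has actions $dep(p)$ and $wd(p)$ for depositing and withdrawing a positive rational amount. The balance is initially zero, and $\mathcal L_{acc}$ contains the words in which no withdrawal exceeds it.

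No register automaton in the sense of [6] accepts $\mathcal L_{acc}$, whatever its guards. Suppose one has $n$ locations and $r$ registers. Make $r+1$ deposits, choosing the $i$-th from $\{j(K+1)^i:1\le j\le K\}$. This gives $K^{r+1}$ distinguishable balances but at most $n((r+1)K)^r$ states, a contradiction for large $K$.

Yet the account is simple when seen through action sequences. The sequences $\epsilon$, $dep$, and $wd$ together reach all its states, and $\epsilon$ and $wd$ together distinguish them. Its heights are $a=3$ and $s=2$.

**Main ideas.** We make prefixes symbolic as well as suffixes. One prefix then stands for all states that its instances reach. Trees are compared only by their meaning.

*Teacher.* The teacher answers a tree query with any correct description of the accepted instances. It answers equivalence queries for EFSMs, with arbitrary counterexamples. In Corollaries 1 and 2, all hypotheses are register automata.

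*Learner.* The learner obtains assignments by solving equations between observations. For example, $dep(x)\,dep(p)$ behaves like $dep(y)$ exactly when $y=x+p$. Before submitting a hypothesis, the learner tests it $k$ actions beyond its prefixes. Any counterexample to such a hypothesis forces $k$ new prefixes, so registers, guards, and assignments need no equivalence queries of their own.

**Related work.** The closest work is $SL^*$ [6]. Its successor $SL^\lambda$ [9] needs $O(t)$ equivalence queries, and $SL^\lambda_=$ [10] further reduces the number of tests for equality. Both use copying assignments. Moerman et al. [14] analyze nominal learning through orbits, supports, and chains of subgroups, an idea that we reuse in Theorem 1 and Lemma 3. Fujinami [11] obtains $O(Nr)$ equivalence queries for $N$ orbits of dimension $r$.

Chain conditions underlie the categorical learners of Urbat and Schröder [17] and Colcombet et al. [8], and our table follows their pattern. The bound in [17] depends on chains of both subobjects and quotients. Our chains involve only sets and relations induced by action sequences, and the learner need not know any symmetry of the data. Our bound on equivalence queries omits the quotient chains and divides the other height by $k$.

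The table goes back to Angluin [1] and the counterexample analysis to Rivest and Schapire [15]. Lemma 2 adapts the conformance testing argument of Vasilevskii and Chow [19, 7]. Balcázar et al. [2] traded equivalence queries for membership queries in the case of finite automata, and Kruger et al. [13] study bounded lookahead. Symbolic queries on action sequences also appear in [12]. Corollary 2 uses symbolic traces in the spirit of [18], and [16] realizes tree queries in a grey-box setting.

**Outline.** Sec. 2 fixes notation, and Sec. 3 defines the queries and the heights. Sec. 4 presents and analyzes the algorithm. Sec. 5 treats concrete classes and proves the lower bound. Sec. 6 concludes.

## 2 Preliminaries

**Theories.** A *theory* is a nonempty domain $\mathcal D$ with a set of relations. The domain may be finite or infinite.

**Data languages.** Fix a finite set $\Sigma$ of at least two *actions*. A *data word* $\sigma$ is a sequence of symbols $\alpha(d)$ with $\alpha\in\Sigma$ and $d\in\mathcal D$. It is an *instance* of its action sequence $Acts(\sigma)$. An instance of a set $W\subseteq\Sigma^*$ is an instance of one of its members.

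A *language* $\mathcal L$ maps data words to verdicts. These are $+$ and $-$, except in the argument for Corollary 2, which uses a third. The *residual* $\mathcal L_\sigma$ is the language $\tau\mapsto\mathcal L(\sigma\tau)$.

**Machines and register automata.** A *machine* $\mathcal M$ has a possibly infinite set of states, an initial state $q_0$, a total deterministic transition function, and a verdict $\lambda(q)$ for each state. We write $q\cdot\sigma$ for the state reached from $q$ on $\sigma$. The machine *accepts* the language $\mathcal M(\sigma)=\lambda(q_0\cdot\sigma)$. The residuals of $\mathcal L$ form a machine accepting $\mathcal L$, with $\mathcal L_\sigma\cdot\tau=\mathcal L_{\sigma\tau}$.

An EFSM describes a machine by finitely many locations with registers, and by transitions with guards and assignments. In a register automaton, guards are conjunctions of relations and their negations, and assignments copy registers or the parameter $p$. As in [6], such an automaton is *simple* (an SRA) if it starts without registers and all runs on a word have the same verdict. We assume that every state has a transition for every symbol. Then every state reached on $\sigma$ accepts $\mathcal L_\sigma$, and an SRA with $n$ locations has $t\ge|\Sigma|n$ transitions. Bounds on the number of registers are taken to satisfy $r\ge1$.

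## 3 Tree Queries

**Tree oracles.** A tree query in [6] consists of a concrete prefix and a set of action sequences. We use two special cases.

**Definition 1.** A *tree query* for $w\in\Sigma^*$ returns a description of $\mathcal L$ on the instances of $w$. A *membership query*, or single test, for $\sigma$ returns $\mathcal L(\sigma)$. ∎

The description may be any correct decision tree or formula. We charge for each action sequence separately.

**Heights.** In a machine, let $R(w)$ be the set of states reached from $q_0$ by instances of $w$. Write $q\sim_Vq'$ if $\lambda(q\cdot\tau)=\lambda(q'\cdot\tau)$ for every instance $\tau$ of $V$. A sequence $v$ *separates* $q$ and $q'$ if $q\not\sim_{\{v\}}q'$.

**Definition 2.** An *access chain* is a list $u_1=\epsilon,u_2,\dots,u_j$ in which each $R(u_i)$ contains a state outside all earlier ones. A *separation chain* is a list $v_1=\epsilon,v_2,\dots,v_j$ in which each $v_i$ with $i>1$ separates two states that no earlier member separates. The *access height* and the *separation height* are the suprema of $j$ over the respective chains. The heights of a language are those of its residual machine. ∎

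The heights of $\mathcal L$ are at most those of any machine accepting it. Indeed, the map $q_0\cdot\sigma\mapsto\mathcal L_\sigma$ sends each $R(w)$ onto its counterpart, and it preserves and reflects $\sim_V$.

**Symmetries.** Let a group $G$ act on $\mathcal D$, and hence on data words, with $\mathcal L(\gamma\sigma)=\mathcal L(\sigma)$ for all $\gamma\in G$. Then $G$ acts on residuals by $\gamma\mathcal L_\sigma=\mathcal L_{\gamma\sigma}$. The following bound is used only in the analysis.

**Theorem 1.** Suppose that the residuals form $N$ orbits. Suppose also that every strictly decreasing chain of subgroups containing the stabilizer of a given residual has at most $h$ steps. Then $\mathcal L$ has heights $a\le N$ and $s\le N(h+1)$.

*Proof.* Every $R(w)$ is a union of orbits, so $a\le N$.

Every $\sim_V$ is invariant under $G$. Choose orbit representatives $q_1,\dots,q_N$. Call $i$ and $j$ *linked* if $q_i\sim_V\gamma q_j$ for some $\gamma$; this is an equivalence relation. Let $K_i=\{\gamma:\gamma q_i\sim_Vq_i\}$, a subgroup containing the stabilizer of $q_i$. The linking relation and the groups $K_i$ can only shrink as $V$ grows.

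Suppose that $V'\supseteq V$ separates two $\sim_V$-equivalent residuals. By invariance, we may take them to be $q_i$ and $\gamma q_j$. Either $i$ and $j$ are no longer linked, or $q_i\sim_{V'}\eta q_j$ for some $\eta$. In the second case $\gamma\eta^{-1}q_i\sim_{V'}\gamma q_j$, so $\gamma\eta^{-1}$ belongs to $K_i$ for $V$ but not for $V'$.

Along a separation chain, the first case occurs at most $N-1$ times and the second at most $Nh$ times. ∎

## 4 The $SL^{(k)}$ Algorithm

The algorithm has a parameter $k\ge1$. It maintains a prefix-closed set $U\subseteq\Sigma^*$ and a set $V\subseteq\Sigma^*$, both finite and both containing $\epsilon$. Instances of $U$ are called *short*. The *row* of a data word $\sigma$ is the restriction of $\mathcal L_\sigma$ to the instances of $V$. There may be infinitely many rows, but finitely many tree queries describe all those that we need.

**Algorithm 1** $SL^{(k)}$

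```
 1: U ← {ε}, V ← {ε}, κ ← ε
 2: loop
 3:    make a tree query for each new member of U Σ^{≤k} V
 4:    if for some short σ, row(σα(d)) is not the row of a short word
 5:       then add Acts(σ)α to U
 6:    else if for short σ, σ' with equal rows, some αv ∈ ΣV separates L_σ, L_σ'
 7:       then add αv to V
 8:    else
 9:       H ← Hyp(U,V)
10:       if H(ω) ≠ L(ω) for ω = κ or for an instance ω of U Σ^{≤k} V
11:          then add Suffix(H,ω) to V
12:       else if eq(H) succeeds then return H
13:       else κ ← the counterexample, stored with its verdict
```

**Hypothesis construction (lines 3–9).** The states of $\mathcal H=Hyp(U,V)$ are the rows of short words. The initial state is $row(\epsilon)$, and the verdict of a row is its value at $\epsilon$. For short $\sigma$, set
$$row(\sigma)\cdot\alpha(d)=row(\sigma\alpha(d)).$$
The right side is a state because the test in line 4 failed. It is independent of the choice of $\sigma$ because the test in line 6 failed. Since $U$ is prefix-closed, induction gives
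$$\mathcal H\text{ reaches }row(\sigma)\text{ on every instance }\sigma\text{ of }U\cup U\Sigma.\tag{1}$$

This machine has a finite description. View the answer for $w$ as a formula $\varphi_w$. An instance of $u$ with values $\bar x$ and an instance of $u'$ with values $\bar y$ have equal rows exactly when
$$\psi_{u,u'}(\bar x,\bar y)\;=\;\bigwedge_{v\in V}\forall\bar z\,\big(\varphi_{uv}(\bar x,\bar z)\leftrightarrow\varphi_{u'v}(\bar y,\bar z)\big)$$
holds. Take $U$ as the set of locations, with $|u|$ registers $\bar x$ at $u$. On $\alpha(p)$, move to the first $u'$ for which $\exists\bar y\,\psi_{u\alpha,u'}(\bar xp,\bar y)$ holds, and assign any witness $\bar y$ to the registers. The choice of witness does not affect the language. The verdict is $\varphi_u(\bar x)$, and it can be recorded in the location by doubling $U$.

The tests in lines 4, 6, and 10 are likewise first-order. The algorithm is therefore effective whenever first-order formulas can be decided and witnesses computed, as in linear arithmetic over the integers or rationals.

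**Hypothesis validation (lines 10, 12, 13).** A hypothesis is submitted only if it is correct on the previous counterexample and on all instances of $U\Sigma^{\le k}V$. The answers from line 3 suffice for the second check.

**Counterexample analysis (line 11).** Let $\omega=\omega_1\cdots\omega_j$ with $\mathcal H(\omega)\ne\mathcal L(\omega)$. For each $i$, choose a short word $\sigma_i$ whose row is the state of $\mathcal H$ after $i$ symbols, with $\sigma_0=\epsilon$. Put
$$\beta_i=\mathcal L(\sigma_i\,\omega_{i+1}\cdots\omega_j).$$
Then $\beta_0\ne\mathcal H(\omega)=\beta_j$. Binary search with at most $\lceil\log_2j\rceil$ membership queries finds an $i$ with $\beta_{i-1}\ne\mathcal H(\omega)=\beta_i$. Define
$$\mathit{Suffix}(\mathcal H,\omega)=Acts(\omega_{i+1}\cdots\omega_j).$$
This sequence separates the residuals of $\sigma_{i-1}\omega_i$ and $\sigma_i$. By the definition of $\mathcal H$, these two words have equal rows.

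For $\mathcal L_{acc}$, the first hypothesis rejects every word containing a withdrawal. The counterexample $dep(2)\,wd(1)$ adds $wd$ to $V$, and line 5 then adds $dep$ to $U$. The next hypothesis is correct, and its witnesses include $x+p$ and $x-p$. For $k\ge2$, line 10 finds such a counterexample without an equivalence query.

**Correctness and termination.** Assume that $\mathcal L$ has finite heights $a$ and $s$.

**Lemma 1.** Throughout the run, $|U|\le a$ and $|V|\le s$. The algorithm terminates with a machine accepting $\mathcal L$.

*Proof.* In line 5, the residual of $\sigma\alpha(d)$ differs from that of every short word, because the rows differ. So $U$, in order of insertion, is an access chain. A sequence added in line 7 or 11 separates two residuals that $V$ did not separate. So $V$ is a separation chain.

Every iteration returns, enlarges $U$ or $V$, or executes line 13. An iteration executing line 13 is followed by one executing line 11. Hence the loop ends, and it ends only with a successful equivalence query. ∎

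**Complexity.** The next lemma shows that, once a hypothesis has passed line 10, adding suffixes cannot change its language until $k$ prefixes have been added too.

**Lemma 2.** Let $\mathcal H_1=Hyp(U_1,V_1)$ be correct on all instances of $U_1\Sigma^{\le k}V_1$. Let $\mathcal H_2=Hyp(U_2,V_2)$ be a later hypothesis with $|U_2|<|U_1|+k$. Then $\mathcal H_1$ and $\mathcal H_2$ accept the same language.

*Proof.* Write $row_1$ and $row_2$ for rows with respect to $V_1$ and $V_2$.

We first show that $\mathcal H_1$ reaches $row_1(\sigma)$ on every instance $\sigma$ of $U_1\Sigma^{\le k}$. The state it reaches is $row_1(\sigma')$ for some instance $\sigma'$ of $U_1$. By (1), it reaches the same state on $\sigma'$. Every instance $\tau$ of $V_1$ therefore satisfies
$$\mathcal L(\sigma\tau)=\mathcal H_1(\sigma\tau)=\mathcal H_1(\sigma'\tau)=\mathcal L(\sigma'\tau).$$
Thus $row_1(\sigma')=row_1(\sigma)$, as claimed.

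Next, let $u\in U_2$, and let $u'$ be its longest prefix in $U_1$. All longer prefixes of $u$ lie in $U_2\setminus U_1$, which has at most $k-1$ members. Hence $|u|-|u'|\le k-1$, and
$$U_2\cup U_2\Sigma\subseteq U_1\Sigma^{\le k}.$$

Let $f$ restrict a row to the instances of $V_1$. Every state of $\mathcal H_2$ is $row_2(\sigma)$ for an instance $\sigma$ of $U_2$. By the two preceding steps, $\mathcal H_1$ reaches $row_1(\sigma)$ on $\sigma$ and $row_1(\sigma\alpha(d))$ on $\sigma\alpha(d)$. So $f$ maps states of $\mathcal H_2$ to states of $\mathcal H_1$, and
$$f\big(row_2(\sigma)\cdot\alpha(d)\big)=row_1(\sigma\alpha(d))=f\big(row_2(\sigma)\big)\cdot\alpha(d).$$
The map $f$ also preserves the initial state and the verdicts. The two languages are therefore equal. ∎

Two consecutively submitted hypotheses disagree on the counterexample to the first. By Lemma 2, $U$ gains at least $k$ members between them. If $E$ equivalence queries are made, then $1+k(E-1)\le a$.

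All tree queries belong to $U\Sigma^{\le k}V$ for the final $U$ and $V$. Since $|\Sigma|\ge2$, this set has at most $2|\Sigma|^kas$ members.

Finally, let $m$ bound the length of the teacher's counterexamples. Members of $U$ have length less than $a$. If members of $V$ have length at most $\ell$, then the next added suffix and any word $\omega$ analyzed to obtain it have length at most $\max(m,\ell+a+k)$. There are fewer than $s$ additions, so every analyzed word has length at most $m+s(a+k)$. We have proved the main theorem.

**Theorem 2.** Let $\mathcal L$ be a language over any data domain, with finite access height $a$ and finite separation height $s$. For every $k\ge1$ and every correct tree oracle, $SL^{(k)}$ infers $\mathcal L$ with at most

- $1+\lfloor(a-1)/k\rfloor$ equivalence queries,
- $2|\Sigma|^kas$ tree queries, and
- $s\lceil\log_2(m+s(a+k))\rceil$ membership queries. ∎

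The learner need not know $a$ or $s$. It can also use *growing lookahead*, setting $k=1+\lfloor\log_{|\Sigma|}|U|\rfloor$ in each iteration. Lemma 2 then applies with the value of $k$ used for $\mathcal H_1$. At most $\sqrt a$ equivalence queries occur while $|U|<\sqrt a$, and each later failure adds at least $\frac12\log_{|\Sigma|}a$ prefixes. For fixed $\Sigma$, this gives $O(a/\log a)$ equivalence queries and $O(a^2s)$ tree queries.

## 5 Instances and Lower Bound

**Equality and order.** Let $G$ be the group of all permutations of $\mathbb N$, or the group of order automorphisms of $\mathbb Q$. A set $T$ *supports* an element if every $\gamma\in G$ that fixes $T$ pointwise fixes that element. We use two published facts.

- If $G$ acts on a set whose elements all have finite supports, then every element has a least finite support [3, Corollaries 9.4 and 9.5].
- A strictly decreasing chain of subgroups of the symmetric group on $r$ points has at most $3r/2$ steps [4].

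**Lemma 3.** Let $|S|\le r$. A strictly decreasing chain of subgroups of $G$ that contain the pointwise stabilizer of $S$ has at most $5r/2$ steps.

*Proof.* For such a subgroup $K$, let $T\subseteq S$ be the least support of the coset $K$ in $G/K$. Then $K$ contains the pointwise stabilizer of $T$, and each member of $K$ maps $T$ onto itself.

For order, $K$ is therefore exactly that pointwise stabilizer. For equality, a permutation preserving $T$ lies in $K$ exactly when its restriction to $T$, extended by the identity, does. So $K$ is determined by $T$ and $K\cap Sym(S)$.

As $K$ shrinks, $T$ can only grow, and it does so at most $r$ times. The group $K\cap Sym(S)$ shrinks at most $3r/2$ times. ∎

Let $\mathcal L$ be accepted by an SRA with $n$ locations and at most $r$ registers. Each residual is supported by the register values of a state that accepts it. Its orbit is determined by the location and by the equality or order pattern of those values. Hence the number of orbits satisfies $N\le nr^r$, and $N\le n$ if each location fixes the pattern. Theorem 1 and Lemma 3 give $a\le N$ and $s\le N(1+5r/2)$.

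Each hypothesis can be written as an SRA. The group $G$ acts on its rows and commutes with its transitions. Rows are restrictions of residuals, so they form at most $N$ orbits and have supports of size at most $r$.

Choose one row $\rho$ per orbit as a location, with one register for each entry of a tuple $\bar c_\rho$ listing its least support. For each action $\alpha$ and each pattern of $p$ relative to $\bar c_\rho$, choose a value $d$ with that pattern. The successor $\rho\cdot\alpha(d)$ equals $\gamma\rho'$ for some $\gamma$ and some chosen row $\rho'$. Its least support $\gamma\bar c_{\rho'}$ consists of values from $\bar c_\rho$ and $d$. This defines a copying transition to $\rho'$, guarded by the pattern.

Location $\rho$ with values $\eta\bar c_\rho$ represents the row $\eta\rho$. To see that transitions preserve this correspondence, let an input $e$ have the pattern of $d$. Some $\eta'\in G$ agrees with $\eta$ on $\bar c_\rho$ and sends $d$ to $e$. Then $\eta\rho\cdot\alpha(e)=\eta'\gamma\rho'$, and the transition loads $\eta'\gamma\bar c_{\rho'}$. The initial row has empty support, and verdicts are constant on orbits. This gives the following.

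**Corollary 1.** Let $\mathcal L$ be accepted by an SRA over $\langle\mathbb N,\{=\}\rangle$ or $\langle\mathbb Q,\{<\}\rangle$ with $n$ locations and at most $r$ registers. Let $N\le nr^r$ be the number of orbits of residuals. With any correct tree oracle, $\mathcal L$ is learnable with at most $1+\lfloor(N-1)/k\rfloor$ equivalence queries, $O(|\Sigma|^kN^2r)$ tree queries, and $O(Nr\log(m+N+r+k))$ membership queries. All hypotheses are SRAs with at most $N$ locations and $r$ registers. For fixed $\Sigma$ and $r$, growing lookahead uses $O(n/\log n)$ equivalence queries and $O(n^3)$ tree queries. ∎

When locations fix the register pattern, $k=1$ already gives $n$ equivalence queries and $O(tnr+nr\log(m+n+r))$ other queries, against $O(tr)$ and $O(t^2r+trm)$ in [6].

Heights can be far smaller than $N$. A stack of capacity $c$, in which $pop(p)$ must match the top entry, has an orbit for every partition of its $c$ positions. However, each $R(w)$ consists of the sink, all stacks of one size, or both. So $a\le c+2$.

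A suffix $v$ avoids overflow and underflow for an interval $[e,e']$ of initial sizes, and it then pops $e$ initial entries. Two states agree on $v$ exactly when both lie outside this interval (as the sink does), or both lie inside it and share their top $e$ entries. There are at most $(c+1)^2+1$ such relations, so $s\le(c+1)^2+1$.

**Computed assignments.** For sequence numbers with wrap-around, take $\mathcal D=\mathbb Z/2^b\mathbb Z$ and a deterministic EFSM with $n$ locations and at most one register $x$ per location. Guards may be arbitrary predicates of $p-x$. Assignments may be $x:=x+f(p-x)$ for arbitrary $f$. Locations without a register have the guard *true* and may assign $x:=p+c$.

Translations preserve the language, and the states at each location form one orbit. Subgroup chains have at most $b$ steps. Thus $a\le n$ and $s\le n(b+1)$, however complicated the guards and the functions $f$ are.

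For checksums, let $\mathcal D$ be a vector space of countably infinite dimension over $\mathbb F_2$. Take a deterministic EFSM with $n$ locations and $r$ registers, whose assignments are sums of registers and $p$, and whose guards compare such sums for equality or disequality. The sets $R(w)$ and the relations $\sim_V$ are invariant under invertible linear maps. The orbit of a $j$-tuple is determined by its space of linear relations, so there are at most $2^{j^2}$ orbits. Counting orbits of states and of pairs of states gives $a\le n2^{r^2}$ and $s\le n^22^{4r^2}$.

**Unfoldings over arbitrary theories.** Cassel et al. propose obtaining trees by symbolic execution. We model this as follows. Let $\mathcal A$ be an SRA over any theory, with $n$ locations, at most $r$ registers, and injective assignments. Assume that it is deterministic: for each location and action, the guards are distinct formulas of which exactly one holds for any values. The *unfolding oracle* returns the tree of paths of $\mathcal A$ along $w$. Each node lists its registers, and a register holding the $i$-th input is called $x_i$.

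We apply Theorem 2 to a language $\mathcal L^\sharp$ of symbolic traces. Fix a countably infinite set of names. A data value is now a pair $(g,e)$, where $g$ is a guard over $p$ and names, and $e$ is a name. The states are a sink with a third verdict $\bot$, and the pairs $(l,\nu)$, where $\nu$ gives distinct names to the registers of $l$. Such a pair has the verdict of $l$.

On $\alpha(g,e)$, the machine follows the $\alpha$-transition whose guard becomes $g$ under $\nu$, and gives $p$ the name $e$. It enters the sink if there is no such transition or if $e$ is in the range of $\nu$.

The unfolding along $w$ determines $\mathcal L^\sharp$ on the instances of $w$, so it answers both tree and membership queries. Under permutations of names, the states form $n+1$ orbits and have supports of size at most $r$. Hence $a\le n+1$ and $s=O(nr)$.

It remains to answer equivalence queries. Let $\rho$ be the row of a short word that reaches $(l,\nu)$. By (1), the verdict of $\rho\cdot\alpha(g,e)$ differs from $\bot$ exactly when $g$ is an $\alpha$-guard of $l$ renamed by $\nu$ and $e$ is outside the range of $\nu$. In particular, the least support of $\rho$ is that range.

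Build an SRA $\mathcal A_{\mathcal H}$ as for Corollary 1. It has one location per orbit of rows with verdict other than $\bot$, and one transition per guard $g$ just described. The target and assignment are read from $\rho\cdot\alpha(g,e)$ for a fresh name $e$. Submit $\mathcal A_{\mathcal H}$, and stop if it is correct.

Otherwise, give distinct names to the positions of the counterexample $\kappa$, and record the guards on its run in $\mathcal A_{\mathcal H}$. The correspondence used for Corollary 1 shows that the resulting trace $\kappa^\sharp$ satisfies $\mathcal H(\kappa^\sharp)=\mathcal A_{\mathcal H}(\kappa)$. If $\mathcal L^\sharp(\kappa^\sharp)$ had this verdict, then $\mathcal A$ would have a path with the same guards and verdict. The word $\kappa$ satisfies these guards, so it would not be a counterexample. Thus $\kappa^\sharp$ is a counterexample to $\mathcal H$, and one tree query supplies its verdict.

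**Corollary 2.** Over any theory, let $\mathcal A$ be a deterministic SRA with injective assignments, $n$ locations, and at most $r$ registers. Its language is learnable from its unfolding oracle with at most $1+\lfloor n/k\rfloor$ equivalence queries, all for SRAs, and $O(|\Sigma|^kn^2r+nr\log(m+n+r+k))$ tree queries. ∎

**Lower bound.** We now show that the product $|\Sigma|^kas$ in Theorem 2 is needed. The learner may submit arbitrary hypotheses and use concrete prefixes in tree queries. As before, it pays for each symbolic suffix.

**Theorem 3.** Let $k\ge1$, $a\ge4k^2$, and $s\ge2a$. There is a class of languages over a finite domain, with heights at most $a$ and $s$, that has the following property. Every deterministic learner that identifies its members with at most $E=1+\lfloor(a-1)/k\rfloor$ equivalence queries makes at least $|\Sigma|^kas/(16k)$ queries in total in the worst case.

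*Proof.* Put $P=\lfloor a/(4k)\rfloor\ge a/(8k)$ and $b=s-a\ge s/2$. Data values are vectors of $b$ bits, indexed modulo $b$. Let $C\subseteq\Sigma^*$ be the set of leaves of a full binary tree with $P$ leaves, and let $W=C\Sigma^k$. No member of $W$ is a prefix of another. Fix an action $\alpha_0$, and let $z(w)$ count its occurrences in $w$ modulo $b$.

For $S\subseteq W\times\mathbb Z_b$, let $\mu(w,i)=1$ if $(w',i)\in S$ for some prefix $w'$ of $w$, and let $\mu(w,i)=0$ otherwise. The language $\mathcal L^S$ rejects words of length at most one. If $\tau$ is nonempty, with actions $w$ and last value $p$, then $\mathcal L^S$ accepts $\alpha(d)\tau$ exactly when
$$p_0=d_{z(w)}\oplus\mu(w,z(w)).$$
The class consists of all $\mathcal L^S$ with $|S|\le E+1$.

*A machine for $\mathcal L^S$.* Take an initial location and a default location. Add a location for each prefix of a member of $C$ and for each proper prefix of a sequence occurring in $S$. The number of locations is
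$$n\le2P+(E+1)(k-1)+1\le a-\frac a{2k}+2k-1\le a.$$
After $\alpha(d)\tau$, the machine is in location $w=Acts(\tau)$ if that location exists, and in the default location otherwise. It stores the current verdict and the vector $x$ given by
$$x_j=d_{j+z(w)}\oplus\mu(w,j+z(w)).$$
Each step after the first rotates $x$ if the action is $\alpha_0$, and adds a vector determined by the location and the action. It then sets the verdict by comparing $p_0$ with $x_0$.

*Access height.* All action sequences of length one reach the same set of states, in a location that no other sequence reaches. Each longer sequence reaches all states of one location, because $d$ and the last value $p$ can be chosen freely. The access height is thus at most $n\le a$.

*Separation height.* From a non-initial state with location $l$ and vector $x$, an instance of a nonempty $v$ is accepted exactly when its last value satisfies $p_0=x_{z(v)}\oplus c(l,v)$, for a bit $c(l,v)$. Call $l$ and $l'$ *compatible* if $c(l,v)\oplus c(l',v)$ depends only on $z(v)$, as $v$ ranges over the nonempty members of $V$. This is an equivalence relation, and $\sim_V$-equivalent non-initial states have compatible locations.

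Suppose that a new suffix $v$ separates two previously equivalent non-initial states. Either $z(v)$ is new among the nonempty suffixes, which happens at most $b$ times, or the two locations cease to be compatible, which happens at most $n-2$ times. Any other step of a separation chain isolates the initial state, which happens at most once. The separation height is thus at most $b+n\le s$.

*The teacher.* The set $W\times\mathbb Z_b$ has
$$K=P|\Sigma|^kb\ge|\Sigma|^kas/(16k)$$
pairs. The verdicts on the instances of one action sequence depend on $S$ through at most one pair. Conversely, each pair $(w',i)$ decides the verdict of some word, obtained by appending copies of $\alpha_0$ to $w'$ until the count is $i$.

The teacher starts with all pairs undecided. When a tree or membership query depends on an undecided pair, it places that pair outside $S$. On an equivalence query, it picks an undecided pair and a word whose verdict depends on it. It decides the pair so that the hypothesis is wrong on this word, and returns the word.

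Each query decides at most one pair, and only the at most $E$ equivalence queries add pairs to $S$. After fewer than $K$ queries, some pair is undecided. Place all other undecided pairs outside $S$. The two choices for the remaining pair give distinct members of the class that agree with all answers, so the learner cannot yet have identified the target. ∎

## 6 Conclusions

For targets of finite height, correct trees are all that a learner needs, and assignments may compute new values. The number of equivalence queries is governed by the access height alone. Lookahead divides it by $k$, at a cost that Theorem 3 shows to be nearly optimal for deterministic learners in its parameter range.

The results have three limits. First, they count queries and not running time, and a tree with a symbolic prefix can be larger than one with a concrete prefix. Second, $N$ in Corollary 1 can exceed the size of a succinct SRA [5] by a factor exponential in $r$. Third, an SRA that checks a counter starting from a fixed constant has infinite access height, so we cover it only through the unfolding oracle. Interleaving the queries of $SL^{(k)}$ and $SL^*$ retains the better total bound within a factor of two whenever both apply.

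We leave open whether a sublinear number of equivalence queries suffices for natural arithmetic classes of infinite height under arbitrary correct tree oracles.
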